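# Optimal Aggregation of Demand Points in the Fermat–Weber Problem with an Arbitrary Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many demand points must be kept, with new weights, to approximate a Fermat–Weber objective at all locations with relative error $\epsilon$, when distances in $\mathbb R^d$ are measured by one arbitrary norm. For fixed $d\ge3$, the worst-case number is of exact order $\epsilon^{-2d(d-1)/(d^2+2d-2)}$. In the plane, it is $\epsilon^{-2/3}$ up to a logarithmic factor. The upper bounds extend to gauges of bounded skewness. The main tool is a low-rank approximation of the distance kernel whose error is a DC function with Lipschitz components. Consequences for location with forbidden regions and for goal programming are given.

**Key Words.** Location theory, gauges, difference of convex functions, demand point aggregation, coresets, discrepancy.

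## 1. Problem Formulation

Weighted sums of gauge distances are the basic objectives of continuous location theory. Blanquero and Carrizosa (Ref. 1) wrote the composition of a gauge with a DC mapping explicitly as a difference of convex functions. This brought the Fermat–Weber problem with forbidden regions and general gauges within reach of global optimization methods. Since every evaluation in such a method runs through all the demand points, it is natural to aggregate the demand first (Ref. 2). The aggregated objective should be accurate at all locations, because a forbidden region may push the optimum anywhere.

In this paper, we find how far this aggregation can be taken. Let $d\ge2$, and let $\gamma$ be a gauge in $\mathbb R^d$ whose unit ball $B$ is compact, convex, and contains the origin in its interior. Thus,

$$\gamma(y)=\max\{\langle u,y\rangle: u\in B^0\},$$

where $B^0$ is the polar set. The skewness of $\gamma$ is $\max_{y\ne0}\gamma(-y)/\gamma(y)$, which equals 1 for a norm. Given demand points $a_1,\dots,a_M$ and weights $w_i>0$, put

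$$W_w(x)=\sum_{i=1}^M w_i\gamma(x-a_i).$$

We seek weights $u_i\ge 0$, few of them nonzero, such that

$$|W_u(x)-W_w(x)|\le\epsilon W_w(x),\qquad\forall x\in\mathbb R^d. \tag{1}$$

Such a weighted subset is also called a coreset.

For the Euclidean norm and fixed $d$, Afshani and Schwiegelshohn (Ref. 3), improving on Ref. 4, showed that the required number of points is $\epsilon^{-d/(d+1)}$ up to logarithmic factors. For an arbitrary norm, the general theorem on sums of norms in Ref. 5 gives $O(\epsilon^{-2}\log(1/\epsilon))$ points. Sums of terms $|\langle v_i,x\rangle-t_i|$, in which each term has its own degenerate gauge, are covered by the theory of zonoids: the best worst-case error with $N$ terms is of order $N^{-1/2-3/(2d)}$ (Refs. 6–8). To our knowledge, the exponent for one arbitrary norm was not known in any dimension $d\ge2$.

Throughout, $|\cdot|$ is the Euclidean norm, and $C,c$ denote positive constants that depend only on $d$. We put

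$$\beta=\frac1d+\frac1{2(d-1)},\qquad \alpha=\frac12+\beta=\frac{d^2+2d-2}{2d(d-1)},$$

and we let $L(N)=1$ if $d\ge3$ and $L(N)=\log^2N$ if $d=2$.

**Theorem 1.1.** Let $\gamma$ be a gauge as above, with skewness $s$. For any demand points, any positive weights $w$, and any $N\ge2$, there exists $u\ge0$, with at most $N$ nonzero components and $\sum u_i=\sum w_i$, such that (1) holds with

$$\epsilon=C\,s\,L(N)\,N^{-\alpha}.$$

**Theorem 1.2.**

(i) For every $N\ge1$, there exist a norm, demand points, and positive weights $w$ such that every real vector $u$ with at most $N$ nonzero components satisfies
$$|W_u(x)-W_w(x)|\ge cN^{-\alpha}W_w(x)\quad\text{for some }x.$$

(ii) Give the set of norms the topology of uniform convergence on bounded sets. For each fixed norm in a residual subset, such demand points and weights exist for infinitely many $N$, with $N^{-\alpha}/\log N$ in place of $cN^{-\alpha}$.

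Together, these theorems yield the following corollary.

**Corollary 1.1.** Fix $d$, and let $N_d(\epsilon)$ be the least number of points that suffices in (1) for all norms and all data. For sufficiently small $\epsilon$,

$$c\,\epsilon^{-1/\alpha}\le N_d(\epsilon)\le C\epsilon^{-1/\alpha}\quad(d\ge3),$$
$$c\,\epsilon^{-2/3}\le N_2(\epsilon)\le C\epsilon^{-2/3}\log^{4/3}(1/\epsilon).$$

In the plane, therefore, no norm has a worse exponent than the Euclidean one. For $d\ge3$, the exponent lies strictly between the Euclidean and the zonoid exponents. In $\mathbb R^3$, for instance, the three numbers of points are of order $\epsilon^{-3/4}$, $\epsilon^{-12/13}$, and $\epsilon^{-1}$, the first up to logarithms. Since $\alpha>1/2+3/(2d)$, Theorem 1.1 cannot be proved by treating the terms as unrelated convex functions.

The exponent arises as follows. Away from $x=a$, the kernel $\gamma(x-a)$ is within $O(N^{-1/(d-1)})$ of a kernel of rank $N$, and the difference can be made DC with Lipschitz components. Interpolating this difference from $N$ points gives errors that are $O(N^{-1/(d-1)})$ for each demand point and $O(N^{-2/d})$ on average. Their root mean square is thus $O(N^{-\beta})$, and partial coloring contributes a further factor $N^{-1/2}$. The chaining and reweighting scheme is that of Matoušek and Siegel (Refs. 7–8). The new ingredients are the low-rank DC approximation and the norms used in Theorem 1.2.

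## 2. Upper Bound

Until the proof of Theorem 1.1, we assume that $\gamma\le|\cdot|$. Then $B^0$ lies in the Euclidean unit ball and $\gamma$ is 1-Lipschitz. A convex function $h$ is said to control $\psi$ if $h+\psi$ and $h-\psi$ are convex (Ref. 9). In that case, $\psi=(h+\psi)-h$ is a DC decomposition of the type used in Ref. 1.

The set $B^0$ has a $\nu$-self-concordant barrier with $\nu\le C$ (Ref. 10, Section 2.5). Let $\Lambda$ be its Legendre transform, and put $|v|_\theta=\langle\nabla^2\Lambda(\theta)v,v\rangle^{1/2}$. We use the following standard facts (Ref. 10, Sections 2.1, 2.3, 2.4). The function $\Lambda$ is of class $C^3$ on $\mathbb R^d$, its Hessian is positive definite, $\nabla\Lambda(\theta)\in B^0$, and

$$|v|_\theta\le|v|,\qquad |\theta|_\theta^2\le\nu,\qquad 0\le\gamma(\theta)-\langle\nabla\Lambda(\theta),\theta\rangle\le\nu. \tag{2}$$

These relations express, in dual form, the inclusion of the Dikin ellipsoid in $B^0$, the definition of $\nu$, and the semiboundedness of the barrier. Moreover, if $|\theta'-\theta|_\theta\le1/2$, then

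$$\tfrac12|v|_\theta\le|v|_{\theta'}\le2|v|_\theta. \tag{3}$$

For such $\theta,\theta'$, integration of the Hessian along the segment gives

$$|\langle\nabla\Lambda(\theta')-\nabla\Lambda(\theta),v\rangle|\le2|v|_\theta. \tag{4}$$

Taking $v=\theta'$ and using (2), we obtain

$$0\le\gamma(\theta')-\langle\nabla\Lambda(\theta),\theta'\rangle\le\nu+2|\theta'|_\theta\le C. \tag{5}$$

We can now construct the low-rank approximation. The covering below is the usual one for a slowly varying metric (Ref. 11, Section 1.4). Its ellipsoids play the role that Macbeath regions play in polytope approximation (Ref. 12).

**Proposition 2.1.** Let $0<\delta\le\tau^2\le1$. Let $X,A$ be closed cubes of side at most 1, one of them of side at most $\tau$, with $1\le|x-a|\le4\sqrt d$ on $X\times A$. Then there exist a function $k$ on $X\times A$ and a convex function $h$ such that:

(i) $k$ is a sum of at most $C\tau^{d-2}\delta^{1-d}$ products $p(x)q(a)$;

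(ii) $|\gamma(x-a)-k(x,a)|\le C\delta$;

(iii) for each $a\in A$, the function $Ch(\cdot-a)$ controls $k(\cdot,a)$ on $X$, and both are Lipschitz on $X$ with constant at most $C$.

**Proof.** Define

$$h(y)=\delta\Lambda(y/\delta)+\frac{\delta|y|^2}{2\tau^2},\qquad g_y=\frac{\nabla^2h(y)}{\delta},\qquad \ell_y(v)=\langle\nabla\Lambda(y/\delta),v\rangle.$$

The norm $\|v\|_y=\langle g_yv,v\rangle^{1/2}$ satisfies

$$\|v\|_y^2=\delta^{-2}|v|_{y/\delta}^2+\tau^{-2}|v|^2,\qquad |v|/\tau\le\|v\|_y\le2|v|/\delta.$$

If $\|y'-y\|_y\le1/2$, then (3)–(5) give

$$\tfrac12\|v\|_y\le\|v\|_{y'}\le2\|v\|_y,\qquad |(\ell_{y'}-\ell_y)(v)|\le2\delta\|v\|_y,\qquad|\gamma(y')-\ell_y(y')|\le C\delta. \tag{6}$$

Let $Y=\{y:1/2\le|y|\le5\sqrt d\}$. By (2), the point $\nabla\Lambda(y/\delta)\in B^0$ is within $\nu\delta/|y|$ of a supporting hyperplane of $B^0$. Hence $\nabla h(Y)$ lies within $C\delta/\tau^2$ of the boundary of $B^0$. Since $B^0$ is a convex subset of the unit ball and $\delta/\tau^2\le1$, this neighborhood has volume at most $C\delta/\tau^2$. The mapping $\nabla h$ is injective, so

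$$\int_Y\det g_y\,dy=\delta^{-d}\operatorname{vol}\nabla h(Y)\le C\tau^{-2}\delta^{1-d}. \tag{7}$$

For $z=(x,a)$, let

$$E_z(t)=\{(x',a'):\|x'-x\|_{x-a}\le t,\ \|a'-a\|_{x-a}\le t\}.$$

On $E_z(1/4)$, relation (6) applies with $y=x-a$ and $y'=x'-a'$. Choose a maximal family $z_j=(x_j,a_j)\in X\times A$, $j=1,\dots,J$, for which the sets $E_j(1/40):=E_{z_j}(1/40)$ are disjoint. Put $y_j=x_j-a_j$.

Whenever two sets $E_z(1/4)$ meet, their norms agree within a factor 4. By maximality, the sets $E_j(1/8)$ therefore cover $X\times A$. By comparison of volumes, each $E_j(1/4)$ meets at most $C$ other sets $E_l(1/4)$.

The volume of $E_j(1/40)$ is $c/\det g_{y_j}$, so the integral of $\det g_{x-a}$ over this set is at least a positive constant. On the union of these disjoint sets, $x-a\in Y$, and one of the two variables stays in a cube of side $3\tau$. Thus, (7) yields

$$J\le C\tau^{d-2}\delta^{1-d}.$$

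Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[0,1/64]$ and vanishes on $[1/20,\infty)$. Put

$$\varphi_j(x,a)=\zeta(\|x-x_j\|_{y_j}^2)\,\zeta(\|a-a_j\|_{y_j}^2),\qquad\chi_j=\varphi_j\prod_{l<j}(1-\varphi_l),$$

$$k(x,a)=\sum_j\chi_j(x,a)\,\ell_{y_j}(x-a).$$

Only boundedly many factors in the definition of $\chi_j$ differ from 1 on the support of $\varphi_j$. Hence $\chi_j$ is a sum of at most $C$ products $p(x)q(a)$. Since $\ell_{y_j}$ is linear, (i) follows.

On $X\times A$, we have $\sum_j\chi_j=1$. Fix $(x,a)\in X\times A$ and $y=x-a$. For $x'\in X$,

$$k(x',a)=\ell_y(x'-a)+\sum_j\chi_j(x',a)(\ell_{y_j}-\ell_y)(x'-a).$$

At most $C$ terms of the sum are present near $x'=x$. For each of them, (2) and (6) give

$$|(\ell_{y_j}-\ell_y)(y)|\le C\delta,\qquad |(\ell_{y_j}-\ell_y)(v)|\le C\delta\|v\|_y.$$

The first and second derivatives of $\chi_j(\cdot,a)$ at $x$ in the direction $v$ are bounded by $C\|v\|_y$ and $C\|v\|_y^2$. We obtain (ii), and the Leibniz rule gives

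$$|D_xk[v]|\le|v|+C\delta\|v\|_y\le C|v|,\qquad|D_x^2k[v,v]|\le C\delta\|v\|_y^2=C\,D^2h(y)[v,v].$$

Finally, $|\nabla h|\le C$ on $Y$, and (iii) follows. □

The new weights will come from partial coloring. A *test* is a pair $(v,\lambda)\in\mathbb R^n\times[0,\infty)$. Its *cost* is $e^{-\lambda^2/16}$, and $\sigma\in\mathbb R^n$ *passes* it if $|\langle\sigma,v\rangle|\le\lambda|v|$. In particular, a homogeneous linear equation is a test of cost 1. The next lemma is Theorem 4 of Lovett and Meka (Ref. 13), with starting point 0 and with the tolerance removed by compactness.

**Lemma 2.1.** Given finitely many tests of total cost at most $n/16$, there exists $\sigma\in[-1,1]^n$ that passes all of them and has $|\sigma_i|=1$ for at least $n/2$ indices.

We first construct tests for two well-separated cubes.

**Lemma 2.2.** Let $r,\mu>0$ and $0<\tau\le1$, with $\tau=1$ or $\mu\ge\tau^{-d}$. Let $X,A$ be closed cubes of side at most $r$, one of them of side at most $\tau r$, with $r\le|x-a|\le4\sqrt d\,r$ on $X\times A$. Let $a_1,\dots,a_n\in A$ and $|b_i|\le1$. Then there are finitely many tests, of total cost at most $C\mu$, such that every $\sigma\in[-1,1]^n$ passing them satisfies

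$$\max_{x\in X}\Big|\sum_i\sigma_ib_i\gamma(x-a_i)\Big|\le Cr\,\tau^{(d-2)/(2d-2)}\sqrt n\,\mu^{-\beta}.$$

**Proof.** By homogeneity, assume that $r=1$. If $\mu\ge1$, define $\delta$ by $\tau^{d-2}\delta^{1-d}=\mu$. Then $\delta\le\tau^2$, and we take $k,h$ from Proposition 2.1. By (i), at most $C\mu$ linear equations ensure that

$$\sum_i\sigma_ib_ik(x,a_i)=0,\qquad\forall x\in X,$$

and we include them among the tests. If $\mu<1$, take $\delta=1$ and $k=h=0$.

In both cases, it remains to bound $G(x)=\langle\sigma,\Psi(x)\rangle$, where $\Psi$ has components

$$\psi_i(x)=b_i[\gamma(x-a_i)-k(x,a_i)].$$

We have $|\psi_i|\le C\delta$, and $\psi_i$ is controlled by $h_i=\gamma(\cdot-a_i)+Ch(\cdot-a_i)$. Both $\psi_i$ and $h_i$ are $C$-Lipschitz on $X$.

By the theorem of Bronshtein and Ivanov (Ref. 14), for $t\ge1$, a convex body of diameter at most $C$ in $\mathbb R^{d+1}$ contains a polytope with at most $Ct^d$ vertices at Hausdorff distance at most $t^{-2}$. We apply this to a truncated epigraph of $F=n^{-1}\sum h_i$ over $X$. We obtain a set $P\subset X$ of at most $Ct^d$ points with the following property: each $x\in X$ admits a probability vector $(\pi_p)_{p\in P}$, with barycenter $\bar x$, such that

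$$|x-\bar x|\le t^{-2},\qquad\sum_p\pi_pF(p)-F(\bar x)\le Ct^{-2}.$$

Put $\Delta(x)=\Psi(x)-\sum_p\pi_p\Psi(p)$. Jensen's inequality for $h_i\pm\psi_i$ gives

$$|\Delta_i(x)|\le C|x-\bar x|+\sum_p\pi_ph_i(p)-h_i(\bar x).$$

Thus $\sum_i|\Delta_i(x)|\le Cnt^{-2}$. Since also $|\Delta_i(x)|\le C\delta$, it follows that

$$|\Delta(x)|\le C\sqrt{n\delta}/t. \tag{8}$$

Let $\bar\mu=\max\{\mu,1\}$, and choose $J$ with $2^J\ge\sqrt n$. For $0\le j\le J$, let $P_j$ and $\Delta^j$ correspond to $t_j=2^j\bar\mu^{1/d}$, and put

$$\lambda_j=4\sqrt{2jd+\log(\bar\mu/\mu)}.$$

We add the tests $(\Psi(p),\lambda_0)$ for $p\in P_0$, and $(\Delta^{j-1}(p),\lambda_j)$ for $p\in P_j$, $j\ge1$. Their total cost is at most $C\mu\sum_j2^{jd}e^{-2jd}\le C\mu$.

If $\sigma$ passes these tests, then (8) gives

$$\max_{P_0}|G|\le C\lambda_0\sqrt n\,\delta,\qquad\max_{P_j}|G|\le\max_{P_{j-1}}|G|+C\lambda_j\sqrt{n\delta}/t_{j-1}.$$

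Since $|\sigma|\le\sqrt n$, it also gives $\max_X|G|\le\max_{P_J}|G|+Cn\sqrt\delta/t_J$. Recalling that $\lambda_0=0$ when $\mu\ge1$, we conclude that

$$\max_X|G|\le C\sqrt{n\delta}\;\bar\mu^{-1/d}\sqrt{1+\log(\bar\mu/\mu)}.$$

For $\mu\ge1$, this is the stated bound. For $\mu<1$, use $\sqrt{1+\log(1/\mu)}\le C\mu^{-\beta}$. □

We now combine these local estimates, using the pairs of cubes of the fast multipole method (Ref. 15). Write $[x]=1+|x|$.

**Proposition 2.2.** There exists $n_0=n_0(d)$ such that the following holds. Let $n\ge n_0$, $a_1,\dots,a_n\in\mathbb R^d$, and $0\le b_i\le1/[a_i]$. Then there exists $\sigma\in[-1,1]^n$, with $|\sigma_i|=1$ for at least $n/2$ indices, such that $\sum\sigma_ib_i=\sum\sigma_ib_i[a_i]=0$ and

$$\Big|\sum_i\sigma_ib_i\gamma(x-a_i)\Big|\le CL(n)\,n^{1/2-\beta}[x],\qquad\forall x\in\mathbb R^d. \tag{9}$$

**Proof.** Let $H$ be a power of 2 with $n^2\le H<2n^2$, and let $\Omega=[-H,H)^d$. We impose five linear equations. One is $\sum\sigma_ib_i[a_i]=0$. The others are

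$$\sum_{i\in I}\sigma_ib_i=\sum_{i\in I}\sigma_ib_i\gamma(-a_i)=0$$

for $I=\{i:a_i\in\Omega\}$ and for its complement. Observe that

$$|\gamma(x-a)-\gamma(x)-\gamma(-a)|\le2\min\{|x|,|a|\}.$$

For $a=a_i$, the right-hand side times $b_i$ is at most $2[x]/H$ whenever $x\notin\Omega$ or $a_i\notin\Omega$. Such pairs therefore contribute at most $C[x]/n$ to (9). This is admissible, since $\beta\le1$.

A *block* is a pair $(Q,Q')$ of half-open dyadic cubes in $\Omega$, of the same side $r\in[1/H,H/2]$, whose closures are disjoint while the closures of their parents meet. In a block, $r\le|x-a|\le4\sqrt d\,r$. Each cube belongs to at most $C$ blocks. A pair $(x,a)\in\Omega^2$ lies in exactly one block, or else it lies in no block and $|x-a|\le2\sqrt d/H$. Pairs of the latter kind contribute at most $C/n$.

Put $\eta=1/(32d)$ and

$$\vartheta_r=\min\{r,1/r\}^\eta\quad(d\ge3),\qquad\vartheta_r=1/\log n\quad(d=2).$$

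Then $\sum_r\vartheta_r\le C$, the sum being over the dyadic sides above. Let $\kappa>0$ be a small constant, to be fixed later. We claim that tests can be assigned to each block so that, for $x\in Q$, the points $a_i\in Q'$ contribute to (9) at most

$$C\kappa^{-\beta}[x]\,n^{1/2-\beta}\cdot\begin{cases}\vartheta_r,&d\ge3,\\ \log n,&d=2.\end{cases} \tag{10}$$

*Case 1: $r\le1$, or neither cube has a vertex at the origin.* Let $D=\inf_{a\in Q'}[a]$. Then $D\ge\max\{1,r\}$, and $[y]$ is comparable to $D$ on $Q\cup Q'$. Let $n'$ be the number of points $a_i$ in $Q'$, and put $\omega=r^dD^{-d-1/2}\le1$. For fixed $r$, the sum of $\omega$ over these blocks is at most $C\int[y]^{-d-1/2}dy\le C$.

Apply Lemma 2.2 with $\tau=1$, coefficients $Db_i$, and

$$\mu=\kappa\vartheta_r(n'+n\omega).$$

The contribution of the block is at most

$$C[x]\,rD^{-2}(\kappa\vartheta_r)^{-\beta}(n'+n\omega)^{1/2-\beta}.$$

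The quantity $rD^{-2}(n'+n\omega)^{1/2-\beta}/n^{1/2-\beta}$ is bounded as follows:

- for $d\ge4$, where $\beta<1/2$, by $CrD^{-2}\le C\min\{r,1/r\}$;
- for $d=3$, by $rD^{-2}\omega^{-1/12}\le r^{3/4}D^{-3/2}\le\min\{r,1/r\}^{3/4}$;
- for $d=2$, by $rD^{-2}\omega^{-1/2}=D^{-3/4}\le1$.

In each case, (10) follows.

*Case 2: $r>1$, and one cube has a vertex at the origin.* There are at most $C$ such blocks for each $r$, and $[y]\ge r$ on the other cube. Take $\mu=\kappa\vartheta_rn$. Lemma 2.2 with $\tau=1$ bounds the contribution by $C[x]\sqrt n\,\mu^{-\beta}$. This proves (10) for $d=2$.

For $d\ge3$, let $\tau=r^{-1/(4d)}$. Since $r^{1/4+\eta}\le n^{2/3}$, we have $\mu\ge\tau^{-d}$ for $n\ge\kappa^{-3}$. In the cube that touches the origin, let $Q_0$ be the subcube of side $\tau r$ with a vertex there.

We apply Lemma 2.2 twice. First, we use this $\tau$, with $Q_0$ in place of that cube. Second, we use the value 1 for the remaining locations $x$ or demand points $a_i$ of that cube, which satisfy $[x]\ge\tau r$ or $[a_i]\ge\tau r$, respectively. Since $(d-2)/(2d-2)\ge1/4$, the contribution is at most

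$$C[x]\big(\tau^{1/4}+(\tau r)^{-1}\big)\sqrt n\,\mu^{-\beta}\le C[x]\,r^{-2\eta}(\kappa\vartheta_r)^{-\beta}n^{1/2-\beta},$$

and (10) follows again.

The total cost of all the tests is at most $5+C\kappa n\sum_r\vartheta_r$. We fix $\kappa$, and then $n_0$, so that this is at most $n/16$. Lemma 2.1 provides $\sigma$. For a given $x$, at most $C$ blocks of each side contribute, and there are $O(\log n)$ sides. Summing (10) gives (9). □

**Proof of Theorem 1.1.** Apply John's theorem to the norm $\max\{\gamma(y),\gamma(-y)\}$. After a linear change of coordinates,

$$\gamma(y)\le|y|\le s\sqrt d\,\gamma(y).$$

The result is trivial if all demand points coincide. Otherwise, normalize so that $\sum w_i=1$, the origin minimizes $\sum w_i|x-a_i|$, and the minimum value is 1. Then

$$s\sqrt d\,W_w(x)\ge\sum_iw_i|x-a_i|\ge\max\{1,|x|-1\}\ge[x]/3.$$

It suffices to achieve an error of at most $CL(N)N^{-\alpha}[x]$. If $N<2n_0$, put all the weight on a demand point nearest to the origin; the error is at most 2.

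For $N\ge2n_0$, start from $u=w$. We maintain the relations $u\ge0$, $\sum u_i=1$, and $\sum u_i[a_i]=2$. Suppose that $u$ has $S>N$ nonzero components. Among them, select the $n=\lceil S/2\rceil$ indices with the smallest values $u_i[a_i]$. These values are at most $2/n$, so Proposition 2.2 applies with $b_i=nu_i/2$.

Changing the sign of $\sigma$ if necessary, at least $n/4$ of its components equal $-1$. Replace $u_i$ by $(1+\sigma_i)u_i$ for the selected indices. The three relations are preserved, and at most $7S/8$ components remain nonzero. The value $W_u(x)$ changes by at most $CL(S)S^{-\alpha}[x]$.

Repeat until at most $N$ components remain. The successive values of $S$ decrease geometrically and exceed $N$, so the errors add up to at most $CL(N)N^{-\alpha}[x]$. □

## 3. Lower Bound

Put $m=d-1$. For an integer $K\ge2$, let

$$R=K^m,\qquad n=R^d,\qquad A=\{0,1/R,\dots,(R-1)/R\}^d,\qquad X=[0,1]^m\times[2,3].$$

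The $n$ points of $A$ will be the demand points. A norm $\gamma$ defines the linear operator

$$T_\gamma:\mathbb R^A\to L^2(X),\qquad T_\gamma w=\sum_{a\in A}w_a\gamma(\cdot-a).$$

We construct two norms that differ on many thin caps, placed so that a fixed proportion of all frequencies up to $R$ detects one of the caps. Switching disjoint caps on and off is the device of Ref. 16. The Fourier argument is in the tradition of Ref. 17, and the second-moment count follows Ref. 18.

**Proposition 3.1.** There is $c_1=c_1(d)>0$ such that, for every $K$, there exist norms $\gamma_+,\gamma_-\le C|\cdot|$ for which $T=T_{\gamma_+}-T_{\gamma_-}$ has at least $2c_1n$ singular values not smaller than $cn^{1/2-\alpha}$.

**Proof.** *Step 1: the caps.* Let

$$\rho=\frac1{20K},\qquad\delta=\frac{\rho}{100R}\le\frac{\rho^2}5,\qquad V=\frac{\delta^{(m+1)/2}}{\rho}.$$

Divide $[0,1/5]^m$ into $R$ cubes of side $4\rho$, with centers $z_j$, and define

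$$f_0(z)=|z|^2+\tfrac12\sum_j(\rho^2-|z-z_j|^2)_+ .$$

This function is convex, being the maximum of $|z|^2$ and of the convex functions $|z|^2+\frac12(\rho^2-|z-z_j|^2)$.

On each sphere $|z-z_j|=\rho$, choose a maximal $3\sqrt\delta$-separated set, and let $P$ be the union of these sets. Then

$$|P|\le CR(\rho/\sqrt\delta)^{m-1}\le CnV.$$

For $p\in P$ on the $j$th sphere, write $e=p-z_j$ and $v=z-p$, and put

$$\ell_p(z)=|p|^2+\langle2p-e/2,v\rangle+\delta,\qquad\varphi_p=(\ell_p-f_0)_+.$$

A direct calculation gives

$$f_0(z)-\ell_p(z)+\delta\ge\max\big\{|v|^2+\tfrac12\langle e,v\rangle,\ \tfrac12|v|^2-\tfrac12\langle e,v\rangle\big\},$$

with equality when $|v|\le\rho$. Consequently, $0\le\varphi_p\le\delta$, and $\varphi_p$ is supported in

$$D_p=\{z:|v|^2+|\langle e,v\rangle|\le2\delta\}.$$

Moreover, $\varphi_p\ge\delta/2$ wherever $|v|^2+|\langle e,v\rangle|\le\delta/2$. The sets $D_p$ are disjoint and contained in $[0,1/5]^m$, and

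$$\operatorname{vol}D_p\le CV,\qquad\int\varphi_p\ge c\delta V. \tag{11}$$

*Step 2: the norms.* Given signs $\sigma_p=\pm1$, let

$$f_\pm=f_0+\sum_{\sigma_p=\pm1}\varphi_p.$$

Since the $D_p$ are disjoint, $f_\pm$ is the maximum of $f_0$ and some of the $\ell_p$. It is therefore convex, and its values and subgradients on $Z=[-1,1]^m$ are bounded by $C$.

Choose $C_0=C_0(d)$ so large that every affine function supporting $f_\pm+C_0$ at a point of $Z$ is at least $\sqrt d$ on $Z$. Write these affine functions as $\langle u,(z,1)\rangle$, $u\in U_\pm$, and define

$$\gamma_\pm(y)=\max\Big\{|y|,\ \sup_{u\in U_\pm}|\langle u,y\rangle|\Big\}.$$

These are norms, bounded by $C|y|$, with $\gamma_\pm(z,1)=f_\pm(z)+C_0$ on $Z$.

For $y=(y',y_d)\in X-A$, we have $1\le y_d\le3$ and $y'/y_d\in Z$. Thus $T$ has kernel $\Phi(x-a)$, where

$$\Phi=\sum_p\sigma_p\Phi_p,\qquad\Phi_p(y)=y_d\,\varphi_p(y'/y_d)\ \text{ for }1\le y_d\le3,$$

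and $\Phi_p=0$ elsewhere. If $s_1,\dots,s_n$ are the singular values of $T$, then (11) gives, for every choice of signs,

$$\sum_is_i^2\le n\|\Phi\|_{L^2}^2\le Cn|P|\delta^2V\le Cn^2\delta^2V^2. \tag{12}$$

*Step 3: a lower bound for $\sum s_i$.* We complexify $T$ and let

$$\chi(y)=n^{-1}\#\{a\in A:a+y\in X\}.$$

Let $\xi$ run through the points of a translate of $2\pi\mathbb Z^d$ that lie in $[-\pi R,\pi R)^d$. The vectors $n^{-1/2}(e^{i\langle\xi,a\rangle})_{a\in A}$ are orthonormal, and so are the functions $e^{i\langle\xi,x\rangle}$ in $L^2(X)$. The corresponding diagonal entries of $T$ are

$$\sqrt n\,\widehat{\chi\Phi}(\xi)=\sqrt n\int\chi(y)\Phi(y)e^{-i\langle\xi,y\rangle}dy.$$

The sum of their moduli is at most $\sum s_i$. Averaging over the translate, and then over independent uniform signs, we obtain

$$\mathbb E\sum_is_i\ge c\sqrt n\int_{[-\pi R,\pi R)^d}\max_p|\widehat{\chi\Phi_p}(\xi)|\,d\xi. \tag{13}$$

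Let $\Xi=[R/(2d),R/d]^m$. For $\xi=(\xi',\xi_d)\in\Xi\times\mathbb R$, let $g(\xi)$ be the number of indices $j$ such that

$$\big|\xi_d+\langle\xi',z_j\rangle+\rho|\xi'|\big|\le1/6. \tag{14}$$

Suppose that (14) holds for some $j$; then $\xi\in[-\pi R,\pi R)^d$. Put $\omega=\xi'/|\xi'|$ and $q=z_j+\rho\omega$, and choose $p\in P$ on the $j$th sphere with $|p-q|\le3\sqrt\delta$. For $z\in D_p$,

$$2\rho\langle\omega,z-q\rangle+|z-q|^2=|z-z_j|^2-\rho^2=2\langle e,v\rangle+|v|^2.$$

The last expression has modulus at most $4\delta$, and $|z-q|^2\le20\delta$. Hence

$$|\langle\xi',z-q\rangle|\le12R\delta/\rho<1/6.$$

Together with (14), this shows that $|\langle\xi,y\rangle|\le1$ on the support of $\Phi_p$. Now $\chi\ge0$ everywhere, and $\chi\ge2^{-d}$ on $[0,1/2]^m\times[2,5/2]$. By (11),

$$|\widehat{\chi\Phi_p}(\xi)|\ge(\cos1)\int\chi\Phi_p\ge c\delta V.$$

It remains to measure the set where $g>0$. We have $\int g=R\operatorname{vol}\Xi/3$ and

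$$\int g^2\le\sum_{j,l}\operatorname{vol}\{\xi'\in\Xi:|\langle\xi',z_j-z_l\rangle|\le1/3\}.$$

If $m\ge2$, each term with $j\ne l$ is at most $C\operatorname{vol}\Xi/(R|z_j-z_l|)$, and $\sum_{l\ne j}|z_j-z_l|^{-1}\le CR$. If $m=1$ and the centers are numbered in order, then $|\xi'(z_j-z_l)|\ge|j-l|/20$, so only boundedly many $l$ contribute for each $j$. In both cases, $\int g^2\le CR\operatorname{vol}\Xi$.

By the Cauchy–Schwarz inequality, $g>0$ on a set of volume at least $cR\operatorname{vol}\Xi\ge cn$. Thus, (13) shows that, for some choice of signs,

$$\sum_is_i\ge cn^{3/2}\delta V. \tag{15}$$

By (12), (15), and the Cauchy–Schwarz inequality, a fixed proportion of the $n$ singular values are at least $c\sqrt n\,\delta V$. Finally,

$$\delta V=\frac{\delta^{d/2}}{100R}\ge c\,n^{-d/(2(d-1))-1/d}=c\,n^{-\alpha},$$

which completes the proof. □

Large singular values prevent aggregation, as the next lemma shows.

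**Lemma 3.1.** Suppose that $T_\gamma$ has at least $c_1n$ singular values not smaller than $t$. Then there exists $w\in(0,1)^A$ such that, for every $u\in\mathbb R^A$ with at most $c_1n/2$ nonzero components,

$$\max_{x\in X}|W_u(x)-W_w(x)|\ge c\,t\sqrt n.$$

**Proof.** There is a subspace $E\subset\mathbb R^A$, of dimension at least $c_1n$, whose orthogonal projection $\Pi$ satisfies $\|T_\gamma v\|\ge t|\Pi v|$ for all $v$. For $S\subset A$ with $|S|\le c_1n/2$, the subspace $F_S=E^\perp+\mathbb R^S$ has codimension at least $c_1n/2$. If $u$ is supported in $S$, then $|\Pi(w-u)|\ge\operatorname{dist}(w,F_S)$.

A ball of radius $\sqrt n$, in any dimension, has volume at most $e^{\pi n}$, because $\int e^{-\pi|x|^2}dx=1$. Projecting onto $F_S$ and $F_S^\perp$, we obtain, for $0<\lambda<1$,

$$\operatorname{vol}\{w\in(0,1)^A:\operatorname{dist}(w,F_S)\le\lambda\sqrt n\}\le e^{2\pi n}\lambda^{c_1n/2}.$$

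There are at most $2^n$ sets $S$. If $2e^{2\pi}\lambda^{c_1/2}<1$, some $w$ lies outside all these exceptional sets. For this $w$, we have $\|T_\gamma(w-u)\|\ge\lambda t\sqrt n$, and $X$ has unit volume. □

**Proof of Theorem 1.2.** By Weyl's inequality, if a difference of two operators has $2c_1n$ singular values at least $t$, then one of the two has $c_1n$ singular values at least $t/2$.

(i) Take the least $K\ge2$ with $c_1n/2\ge N$; then $n\le CN$. By Proposition 3.1 and Lemma 3.1, one of $\gamma_\pm$ admits weights for which every $u$ with at most $N$ nonzero components has error at least $cn^{1-\alpha}$ somewhere in $X$. Since $W_w\le Cn$ on $X$, assertion (i) follows.

(ii) Let $\mathcal U_l$ be the set of norms $\gamma$ such that, for some $K\ge l$, the operator $T_\gamma$ has at least $c_1n$ singular values greater than $n^{1/2-\alpha}(\log n)^{-1/2}$. This set is open, by continuity of singular values.

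It is also dense. Given a norm $\gamma$, Proposition 3.1 and Weyl's inequality show that one of the norms

$$\gamma+C(\log n)^{-1/2}\gamma_\pm$$

belongs to $\mathcal U_l$ for each $K\ge l$, and these norms tend to $\gamma$ as $K\to\infty$.

The norms form an open subset of the complete metric space of seminorms, so $\bigcap_l\mathcal U_l$ is residual and dense. For $\gamma$ in this intersection, Lemma 3.1 applies for infinitely many $n$. With $N=\lfloor c_1n/2\rfloor$, it gives a relative error of at least $c(\gamma)N^{-\alpha}(\log N)^{-1/2}$, which exceeds $N^{-\alpha}/\log N$ for large $N$. □

**Remark 3.1.** The logarithmic gap for $d=2$ remains open. The lower bounds concern reweighted subsets of the given demand points. Theorem 1.1 is an existence statement, and we do not analyze the time needed to compute $u$.

## 4. Applications

In this section, we apply Theorem 1.1 to the two models treated in Ref. 1.

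**4.1. Facility Location.** Consider the planar problem

$$\min\Big\{\sum_{i=1}^Mw_i\gamma_i(x-a_i):x\in\mathbb R^2\setminus\operatorname{int}(S)\Big\}, \tag{16}$$

where $S$ is a forbidden region and the feasible set is nonempty.

**Corollary 4.1.** Suppose that there are $J$ distinct gauges among the $\gamma_i$, each of skewness at most $s$, and let $0<\epsilon\le1/2$. There is a reweighted subset of at most

$$CJ(s/\epsilon)^{2/3}\log^{4/3}(s/\epsilon)$$

demand points, independent of $S$, with the following property. For every $S$, any optimal solution of the reduced problem has a cost in (16) of at most $(1+\epsilon)/(1-\epsilon)$ times the optimal value.

**Proof.** Apply Theorem 1.1 to the demand points of each gauge, and add the inequalities (1). The reduced objective then lies between $1-\epsilon$ and $1+\epsilon$ times the original one at every point. □

The method of Ref. 1 can now be run on the reduced problem, with a number of terms that does not depend on $M$ or on the forbidden region.

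**4.2. Multiple-Criteria Decision Making.** Let $f=(f_1,\dots,f_d)$ be a vector of $d\ge2$ criteria on a convex decision set of any dimension, with DC decompositions $f_l=f_l^+-f_l^-$. Suppose that aspiration levels $b_1,\dots,b_M\in\mathbb R^d$ are given, representing several decision makers or scenarios. The corresponding goal-programming objective is

$$F_w(x)=\sum_{i=1}^Mw_i\gamma(f(x)-b_i).$$

An asymmetric gauge allows shortfalls and excesses to be penalized differently.

**Corollary 4.2.** Let $\gamma$ have skewness $s$, and let $N\ge2$. There exists $u\ge0$, independent of $f$ and with at most $N$ nonzero components, such that

$$|F_u-F_w|\le C\,s\,L(N)N^{-\alpha}F_w.$$

Moreover, $F_w$ and $F_u$ have the DC decompositions $(F_w+h)-h$ and $(F_u+h)-h$, with the same function

$$h=\Big(\sum_iw_i\Big)\sum_{l=1}^d\max\{\gamma(e_l),\gamma(-e_l)\}\,(f_l^++f_l^-),$$

where $e_l$ is the $l$th unit vector.

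**Proof.** Apply Theorem 1.1 to the points $b_i$, and evaluate (1) at $f(x)$. The decompositions follow by applying Proposition 1.1 of Ref. 1 to each term, since $\sum u_i=\sum w_i$. □

Thus, the number of aspiration levels to be kept is bounded in terms of the number of criteria, the skewness, and the accuracy alone. Taking $f$ to be the identity, Theorem 1.2 shows that the exponent $\alpha$ cannot be improved.

## References

1. BLANQUERO, R., and CARRIZOSA, E., *Optimization of the Norm of a Vector-Valued DC Function and Applications*, Journal of Optimization Theory and Applications, Vol. 107, pp. 245–260, 2000.
2. FRANCIS, R. L., LOWE, T. J., RAYCO, M. B., and TAMIR, A., *Aggregation Error for Location Models: Survey and Analysis*, Annals of Operations Research, Vol. 167, pp. 171–208, 2009.
3. AFSHANI, P., and SCHWIEGELSHOHN, C., *Optimal Coresets for Low-Dimensional Geometric Median*, Proceedings of the 41st International Conference on Machine Learning, 2024.
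4. HUANG, L., HUANG, R., HUANG, Z., and WU, X., *On Coresets for Clustering in Small Dimensional Euclidean Spaces*, arXiv:2302.13737, 2023.
5. JAMBULAPATI, A., LEE, J. R., LIU, Y. P., and SIDFORD, A., *Sparsifying Sums of Norms*, arXiv:2305.09049, 2023.
6. BOURGAIN, J., LINDENSTRAUSS, J., and MILMAN, V., *Approximation of Zonoids by Zonotopes*, Acta Mathematica, Vol. 162, pp. 73–141, 1989.
7. MATOUŠEK, J., *Improved Upper Bounds for Approximation by Zonotopes*, Acta Mathematica, Vol. 177, pp. 55–73, 1996.
8. SIEGEL, J. W., *Optimal Approximation of Zonoids and Uniform Approximation by Shallow Neural Networks*, arXiv:2307.15285, 2023.
9. VESELÝ, L., and ZAJÍČEK, L., *Delta-Convex Mappings between Banach Spaces and Applications*, Dissertationes Mathematicae, Vol. 289, pp. 1–52, 1989.
10. NESTEROV, Y., and NEMIROVSKII, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, Pennsylvania, 1994.
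11. HÖRMANDER, L., *The Analysis of Linear Partial Differential Operators, I*, Springer Verlag, Berlin, Germany, 1983.
12. ABDELKADER, A., and MOUNT, D. M., *Economical Delone Sets for Approximating Convex Bodies*, Proceedings of the 16th Scandinavian Symposium and Workshops on Algorithm Theory, 2018.
13. LOVETT, S., and MEKA, R., *Constructive Discrepancy Minimization by Walking on the Edges*, SIAM Journal on Computing, Vol. 44, pp. 1573–1582, 2015; arXiv:1203.5747.
14. BRONSHTEIN, E. M., and IVANOV, L. D., *The Approximation of Convex Sets by Polyhedra*, Siberian Mathematical Journal, Vol. 16, pp. 852–853, 1975.
15. GREENGARD, L., and ROKHLIN, V., *A Fast Algorithm for Particle Simulations*, Journal of Computational Physics, Vol. 73, pp. 325–348, 1987.
16. BRONSHTEIN, E. M., *ε-Entropy of Convex Sets and Functions*, Siberian Mathematical Journal, Vol. 17, pp. 393–398, 1976.
17. BECK, J., and CHEN, W. W. L., *Irregularities of Distribution*, Cambridge University Press, Cambridge, England, 1987.
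18. KAUFMAN, R., *On Hausdorff Dimension of Projections*, Mathematika, Vol. 15, pp. 153–155, 1968.
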